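\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{{\bf E}}
\newcommand{\ZZ}{{\bf Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\Ac}{{\cal A}}
\newcommand{\Fc}{{\cal F}}
\newcommand{\Lc}{{\cal L}}
\newcommand{\Ot}{\widetilde O}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf The FMMR perfect sampling algorithm from every initial state:\\
The Ising model off the transition line\\}
\vspace{4ex}
{\sl ABSTRACT}
\end{center}

\begin{small}
Dobrow and Fill showed that a well-chosen initial state can make the FMMR perfect sampling algorithm exponentially faster for the move-to-front chain, and left open whether the idea helps in real applications. We answer this for the random-site Gibbs sampler of the ferromagnetic Ising model on a $d$-dimensional torus with $n$ sites, at fixed parameters with $\beta<\beta_c$ or $h\ne0$. Uniformly over all $2^n$ initial states~$z$, the number of steps is asymptotically distributed as $(n/\lambda)[\ln n+\ln\Phi(z)+G]$. Here $\lambda$ is a constant, $G$ is a Gumbel variable, and $\Phi(z)$ is a spatial average bounded away from $0$ and~$\infty$. The same holds for every two-state, finite-range, translation-invariant system in which a site forgets the initial configuration exponentially fast under the standard coupling. For these systems, coupling from the past is asymptotically interruptible. For the attractive ones, the continuous-time Gibbs sampler has a separation cutoff with bounded window. For the Ising model with $h=0$ and small~$\beta$ we compute the dependence of $\Phi$ on $z$ to order~$\beta^2$. In two dimensions, stripes of width two are optimal to this order and save about $3\beta^2n$ steps over both the customary extremal start and coupling from the past.

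\medskip\noindent
{\em AMS\/} 2020 {\em subject classifications.\/} Primary 60J10, 82C20; secondary 60K35, 65C05.
\end{small}

\section{Introduction and summary}

Coupling from the past (CFTP), due to Propp and Wilson~\cite{PW}, and the rejection algorithm of Fill~\cite{Fill} and Fill, Machida, Murdoch, and Rosenthal~\cite{FMMR} (FMMR) both turn a Markov chain into exact samples from its stationary distribution~$\pi$. Only FMMR asks the user for an initial state. Dobrow and Fill~\cite{DF} found that this freedom can be worth a great deal. For the move-to-front chain they gave the law of the running time from every initial state, and showed that the best state can be exponentially faster than the worst and than CFTP. They regarded that example as artificial, because move-to-front has a direct sampler and because an analysis for every initial state seemed rarely possible. Whether the choice matters in a real application remained open.

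In this paper we carry out the analysis, asymptotically, for the standard application of perfect sampling: the single-site Gibbs sampler of a lattice spin system. We treat two-state, finite-range, translation-invariant systems on a torus with $n$ sites. Our one further assumption,~\eqref{A}, is that on $\ZZ^d$ the probability that a given spin still depends on the initial configuration decays exponentially in time. For the ferromagnetic Ising model this holds in every dimension whenever $\beta<\beta_c$ or $h\neq0$.

Measure time so that each site is updated at rate one, and let $P_z$ refer to FMMR started at~$z$. Theorem~\ref{main} says that the running time $T$ satisfies
\[
P_z(T\le t)=\exp\{-n\,\Phi(z)\,e^{-\lambda t}\}+O(n^{-c})
\]
uniformly in $z$ and $t$. The number $\Phi(z)$ is the average of a fixed continuous function over the translates of~$z$, and it is bounded away from $0$ and~$\infty$. So the initial state changes the mean number of steps, which is of order $n\ln n$, by at most $O(n)$.

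A change of order $n$ does occur, and the customary choice is not the best. For the Ising model with $h=0$ and small~$\beta$, Theorem~\ref{best} gives $\Phi(z)-\Phi(+)$ to order~$\beta^2$, where $+$ is the all-plus state. To that order, in two dimensions, the best states are those in which each site agrees with exactly three of its neighbors, and the worst is the checkerboard. See Table~1.

The uniformity in $z$ has two further consequences. For attractive systems satisfying~\eqref{A}, the continuous-time Gibbs sampler has a separation cutoff at $\lambda^{-1}\ln n$, with a bounded window and a Gumbel profile from the extremal states (Corollary~\ref{sep}). For all systems satisfying~\eqref{A}, abandoning long runs of CFTP causes a bias that tends to zero, provided that a fixed positive fraction of the runs is allowed to finish (Corollary~\ref{cftp}).

The closest earlier work is as follows. Fill~\cite{Fill} identified the tail of the running time from an extremal state of a monotone chain with separation, and used this to bound it for attractive spin systems. Lubetzky and Sly proved total variation cutoff for the Ising model under strong spatial mixing~\cite{LS1}, and then for $h=0$ and all $\beta<\beta_c$ with a bounded window~\cite{LS2}. That cutoff occurs at asymptotically half the time found here. They also showed that on the cycle the initial state can change the leading constant of the total variation mixing time~\cite{LS3}; Theorem~\ref{main} rules this out for FMMR. Collevecchio, El\c{c}i, Garoni, and Weigel~\cite{CEGW} conjectured a Gumbel law for the running time of CFTP above the critical temperature, and averaging Theorem~\ref{main} over~$\pi$ gives such a law. The converse inference is not available, because a fixed $z$ has exponentially small probability. To our knowledge, neither the law from an arbitrary state nor the separation cutoff has been obtained before.

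We use the fact, emphasized in~\cite{DF}, that FMMR started at $z$ is CFTP conditioned to output~$z$. The main task is to control this conditioning. Following the sites on which the output depends backward in time is the idea behind update supports and information percolation~\cite{LS1,LS2}. Cutting that history where it narrows to one site is the renewal method of Ornstein--Zernike theory, as in~\cite{CCC}. We add a pointwise bound on the transition kernel at time $n^{o(1)}$, which requires no logarithmic Sobolev inequality. It confines the effect of the conditioning to the last few updates at each site.

Our results concern fixed parameters, periodic boundary conditions, random site selection, and the standard transition rule. They say nothing about the Ising model with $h=0$ and $\beta\ge\beta_c$. The gain we exhibit at high temperature is too small to matter in practice.

Section~\ref{setup} describes the algorithms. Sections~\ref{renewal} and~\ref{cond} contain the estimates without and with conditioning. The limit law is proved in Section~\ref{law}, and initial states are compared in Section~\ref{speedup}.

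\section{Perfect sampling for spin systems}\label{setup}

Fix $d\ge1$. Spins take the values $\pm1$, and distances are in the maximum norm. Let $\Lambda=(\ZZ/L\ZZ)^d$ and $n=L^d$. Let $\pi$ be the Gibbs distribution on $\Lambda$ for a fixed real-valued, translation-invariant interaction of range~$R$. The conditional probability $p_v(x)$ of spin $+$ at $v$ depends only on the other spins within distance~$R$, and it lies in $[b,1-b]$ for some $b>0$. The system is {\em attractive\/} if $p_v$ is nondecreasing. The Ising model has
\[
p_v(x)=\tfrac12\Big[1+\tanh\Big(\beta\sum_{u\sim v}x_u+h\Big)\Big],\qquad\beta\ge0.
\]

\subsection{CFTP}

We call time $-s$ {\em depth\/}~$s$. Each site has a rate-one Poisson clock on the positive depths, and each ring has an independent uniform mark $U\in[0,1)$. A ring at $v$ sets the spin there to $+$ if $U<p_v(x)$ and to $-$ otherwise. Let $F_{s,t}$ be the random map on configurations that applies the rings with depths in $(s,t]$, deepest first. Put $F_t=F_{0,t}$, so that $F_t=F_s\circ F_{s,t}$. The kernel $K^t(x,y)=P(F_t(x)=y)$ is reversible with respect to~$\pi$.

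Let $D_t$ be the set of sites $v$ for which the $v$th coordinate of $F_t$ is nonconstant. These sets decrease in~$t$. The running time of CFTP is
\[
T=\inf\{t:D_t=\emptyset\},
\]
and its output $Z\sim\pi$ is the eventual constant value of~$F_t$. The number of Markov chain steps is the number of rings of depth at most~$T$.

The maps $F_t$ are also defined on $\ZZ^d$. There we put $q(t)=P(0\in D_t)$, and throughout the paper we assume
\begin{equation}\label{A}
q(t)\le C_0e^{-c_0t}\qquad\mbox{for some $C_0,c_0>0$.}
\end{equation}
For attractive systems, $2q(t)$ is the difference between the mean spins at time $t$ started from $+$ and from~$-$. Martinelli and Olivieri~\cite{MO} proved that it decays exponentially under exponential weak spatial mixing. The Ising model has that mixing property if $h=0$ and $\beta<\beta_c$, or if $h\ne0$; see Ott~\cite{Ott} and the references there. Under~\eqref{A} each $Z_v$ is defined on $\ZZ^d$ too, and we set
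\[
q_\eta(t)=P(0\in D_t,\ Z_0=\eta),\qquad\eta=\pm.
\]
The corresponding quantities on a torus are written $q^\Lambda$ and~$q^\Lambda_\eta$.

The letters $C,c$ denote positive constants that may change from line to line. They never depend on $z$, $t$, or~$L$. For attractive systems, the constants and the thresholds for ``large'' in Sections~\ref{setup}--\ref{cond} depend on the model only through $d,R,b,C_0,c_0$. We use this in Section~\ref{speedup}.

\subsection{FMMR}

FMMR starts from $X_0=z$ and passes through the rings in order of increasing depth. Suppose it meets a ring at $v$ while in state~$x$. It imputes a mark that is uniform on $[0,p_v(x))$ if $x_v=+$, and uniform on $[p_v(x),1)$ otherwise. Independently, it replaces $x_v$ by a spin that is $+$ with probability~$p_v(x)$. This defines a trajectory $(X_s)$ and a set of marks, and hence $F_t$, $D_t$, and~$T$. The output is~$X_T$. We write $P_z$ for the resulting law. It is built from the clocks and two independent uniform variables per ring, and it makes sense on $\ZZ^d$ as well.

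On a torus, if we define $X_s$ under $P$ as the eventual constant value of $F_{s,t}$, then
\begin{equation}\label{identity}
P_z=P(\,\cdot\,|\,Z=z).
\end{equation}
This is the pathwise form of Theorem~2.3 in~\cite{DF}; see~\cite{FMMR}. To check it, apply one ring at $v$ to a sample from~$\pi$. Given the result, the overwritten spin and the mark are independent and have the laws just described. Now iterate. In particular, if an event $E$ depends only on the rings and marks deeper than~$s$, then
\begin{equation}\label{deep}
P_z(E)=\EE\big[\one_E\,K^s(X_s,z)\big]/\pi(z).
\end{equation}

\subsection{Locality}

A {\em chain\/} is a sequence of rings with monotone depths in which consecutive sites are within distance~$R$. The {\em $r$-truncation\/} of the $v$th coordinate of $F_t$ is what we get by repeating the construction, under $P$ or $P_z$, without the rings farther than $r$ from~$v$. Truncations at sites more than $2r$ apart are independent. A truncation involves $z$ only within distance $r+R$ of~$v$, and it is the same on $\ZZ^d$ as on any torus of side greater than $2(r+R)$.

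\begin{lemma}\label{local}
Let $r\ge C(t+1)$. On $\ZZ^d$ or a torus, with probability at least $1-e^{-3r}$, no chain of depth at most $t$ that starts within distance $r$ of $v$ travels distance~$r/3$. In that case the $v$th coordinate of $F_t$ equals its $r$-truncation, under $P$ and under every~$P_z$.
\end{lemma}

\begin{proof}
The expected number of chains of $j$ rings starting at a given site is at most $2[(2R+1)^dt]^j/j!$. Take $j=\lceil r/(3R)\rceil$ and sum over starting sites. The coordinate is computed from the marks on chains leading from $v$ to greater depths. Under $P_z$, each mark is in turn computed along chains leading from its ring to smaller depths.
\end{proof}

Apply the lemma with $r=L/4$ at depths up to $cL$, and use~\eqref{A} at depth~$cL$. This gives
\begin{equation}\label{torus}
|q_\eta^\Lambda(t)-q_\eta(t)|\le Ce^{-cL}\qquad\mbox{for all $t\ge0$.}
\end{equation}

\section{Regeneration}\label{renewal}

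In this section there is no conditioning. Let $g$ be a function of the configuration that depends on $N$ sites, $1\le N<\infty$. Let $N_t$ be the number of sites on which $g\circ F_t$ depends, and let $\sigma$ be the least positive integer $j$ with $N_j=1$, or $\infty$ if there is none. Let $\Fc_s$ be generated by the rings and marks of depth at most~$s$. A union bound gives
\begin{equation}\label{union}
P(N_t\ge1\,|\,\Fc_s)\le N_s\,q(t-s),\qquad\mbox{with equality if $N_s=1$.}
\end{equation}
The next lemma says that long survival without regeneration is exponentially rarer than survival itself.

\begin{lemma}\label{gap}
There is a constant $k$ such that
\[
P(N_t\ge1,\ \sigma>t)\le CN^ke^{-ct}q(t).
\]
The same holds on all large tori, with $q^\Lambda$ in place of~$q$.
\end{lemma}

\begin{proof}
Let $\xi_v$ be the number of sites on which the $v$th coordinate of $F_\ell$ depends. By Lemma~\ref{local}, $\|\xi_v\|_k\le C_k(1+\ell)^d$ for every~$k$. By Cauchy--Schwarz, \eqref{A}, and~\eqref{torus}, we can fix an integer $\ell$ with $\EE\xi_v\le1/4$. Then fix $k\ge2$ with $2^{-k}\le e^{-3\ell}$.

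Let $\xi'_v$ be the same count for the $r$-truncation, with $r$ so large that $\|\xi_v-\xi_v'\|_k\le1/16$. The $\xi'_v$ are bounded, have finite range of dependence, and have mean at most $5/16$. By Chebyshev's inequality there is an $M$ such that their average over any set $V$ of at least $M$ sites has $L^k$ norm at most $7/16$. Thus $\|\sum_{v\in V}\xi_v\|_k$ is at most $|V|/2$ when $|V|\ge M$. For every $V$ it is at most $\Gamma|V|$, where $\Gamma\ge1$ is a constant.

Let $J_i$ be the number of $j\in\{0,\dots,i-1\}$ with $1\le N_{j\ell}<M$. The two bounds show that
\[
N_{i\ell}^k\,2^{ki}\,(2\Gamma)^{-kJ_i},\qquad i\ge0,
\]
is a supermartingale. Choose $\varepsilon>0$ with $(2\Gamma)^{k\varepsilon}\le e^\ell$, and put $m=\lfloor t/\ell\rfloor$. Since $q(t)\ge e^{-t}$,
\begin{equation}\label{thick}
P(N_t\ge1,\ J_m\le\varepsilon m)\le N^ke^{-2\ell m}\le CN^ke^{-t}q(t).
\end{equation}

Now suppose $j<m$ and $1\le N_{j\ell}<M$. Choose a site $w$ on which $g\circ F_{j\ell}$ depends, and choose values at the other relevant sites for which flipping $w$ changes the function. Consider the next $\ell$ units of depth. With probability at least $\delta=e^{-\ell}[b(1-e^{-\ell})]^M$, the site $w$ does not ring, and the shallowest ring at each of the other sites has a mark that forces the chosen value. Then $N_{(j+1)\ell}=1$. By both parts of~\eqref{union},
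\[
P\big(N_{(j+1)\ell}=1\,\big|\,\Fc_{j\ell},\,N_t\ge1\big)
\ge\frac{\delta\,q(t-(j+1)\ell)}{M\,q(t-j\ell)}\ge\frac\delta M.
\]
Applying this at successive such $j$ gives
\[
P(N_t\ge1,\ \sigma>t,\ J_m>\varepsilon m)\le(1-\delta/M)^{\varepsilon m}Nq(t).
\]
Add this to~\eqref{thick}.
\end{proof}

We shall use Kendall's renewal theorem in the quantitative form of Baxendale~\cite[Theorem~3.2]{Bax}. Let $(b_j)_{j\ge1}$ be a probability distribution with $b_1\ge c$ and $b_j\le Ce^{-cj}$. Then its renewal sequence converges to $1/\sum jb_j$ exponentially fast, with constants depending only on $C$ and~$c$.

\begin{proposition}\label{pure}
There are $\lambda\in[c_0,1]$ and $A_+,A_->0$ such that
\[
q_\eta(t)=e^{-\lambda t}\,[A_\eta+O(e^{-ct})],\qquad\eta=\pm.
\]
\end{proposition}

\begin{proof}
Take $g(x)=x_0$ on $\ZZ^d$. When $N_j=1$ we have $g\circ F_j(x)=\epsilon_jx_w$ for some site $w$ and sign~$\epsilon_j$. Hence $\alpha_j=P(N_j=1)$ is a renewal sequence with increments $f_j=P(\sigma=j)$. It is supermultiplicative, and $e^{-j}\le\alpha_j\le q(j)$. So $\lambda=-\lim j^{-1}\ln\alpha_j$ exists in $[c_0,1]$, and $\alpha_j\le e^{-\lambda j}$.

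Put $\rho_\eta(t)=P(N_t\ge1,\,\sigma>t,\,Z_0=\eta)$ and $\rho=\rho_++\rho_-$, and let $\tilde\alpha_j=\EE[\epsilon_j;N_j=1]$. Splitting at the last integer $j\le t$ with $N_j=1$ gives
\begin{equation}\label{last}
q(t)=\sum_{0\le j\le t}\alpha_j\,\rho(t-j),\qquad
(q_+-q_-)(t)=\sum_{0\le j\le t}\tilde\alpha_j\,(\rho_+-\rho_-)(t-j).
\end{equation}
By Lemma~\ref{gap}, the numbers $Q_j=e^{\lambda j}q(j)$ satisfy $Q_j\le C\sum_{i\le j}e^{-ci}Q_i$. Choose $i_0$ with $C\sum_{i>i_0}e^{-ci}\le1/2$, and use $Q_i\le e^i$ for $i\le i_0$. It follows that $(Q_j)$ is bounded. Therefore $\rho(t)\le Ce^{-(\lambda+c)t}$.

Let $b_j=e^{\lambda j}f_j$. Then $b_1\ge e^{-1}$, and $b_j\le Ce^{-cj}$ because $f_j\le\rho(j-1)$. The series $\sum e^{\lambda j}\alpha_jy^j=1/(1-\sum b_jy^j)$ has radius of convergence exactly one, so $\sum b_j=1$. By Kendall's theorem, $e^{\lambda j}\alpha_j=\alpha_\infty+O(e^{-cj})$ with $\alpha_\infty\ge c$.

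If $\epsilon_\sigma=1$ almost surely on $\{\sigma<\infty\}$, as happens for attractive systems, then $\tilde\alpha_j=\alpha_j$. Otherwise consider
\[
\sum_je^{\lambda j}\tilde\alpha_jy^j=\big(1-\EE[\epsilon_\sigma(e^\lambda y)^\sigma;\,\sigma<\infty]\big)^{-1}.
\]
A pole with $|y|\le1$ would require $\epsilon_\sigma y^\sigma=1$ almost surely on $\{\sigma<\infty\}$. Since $\sigma=\epsilon_\sigma=1$ has positive probability, this forces $y=1$ and then $\epsilon_\sigma\equiv1$. So in the second case there is no such pole, and $e^{\lambda j}\tilde\alpha_j=O(e^{-cj})$.

In both cases~\eqref{last} gives $e^{\lambda t}q_\eta(t)=A_\eta(t)+O(e^{-ct})$, where $A_\eta$ has period one. Also $A_\eta(0)\ge b\,\alpha_\infty$, because $\rho_\pm(0)\ge b$.

Finally, repeat the argument with multiples of $1/m$ in place of integers. This can only decrease~$\sigma$, so Lemma~\ref{gap} still applies. The rate $\lambda$ is unchanged, being the decay rate of~$q$. Thus $A_\eta$ has period $1/m$ for every~$m$. It is continuous, since $e^{-s}q_\eta(t)\le q_\eta(t+s)\le q_\eta(t)$. Hence it is constant.
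\end{proof}

\section{Conditioning on the output}\label{cond}

\subsection{A pointwise bound on the kernel}

In view of~\eqref{deep}, we need an upper bound on $K^s(x,z)/\pi(z)$. A spectral gap gives one only for $s$ of order~$n$. We need it at times much shorter than the side of the torus.

\begin{proposition}\label{ratio}
Fix $\gamma\in(0,1)$. For all large $L$, all $x,z$, and all $s\ge n^\gamma$,
\[
K^s(x,z)\le2\pi(z).
\]
\end{proposition}

\begin{proof}
Put $H(s)=\max_{x,z}K^s(x,z)/\pi(z)$. This is nonincreasing, and $1\le H(s)\le b^{-n}$.

Divide time into intervals of length $\ell=(\ln n)^2$. Call $v$ {\em bad\/} for an interval if a chain from $v$ in that interval travels distance~$\ell^2$, or if the $v$th coordinate of the interval's map is nonconstant. This event is determined within distance $\ell^2+R$ of~$v$. By Lemma~\ref{local}, \eqref{A}, and~\eqref{torus}, it has probability at most~$n^{-3}$. With $\Delta=C\ell^{2d}$, any $k$ sites include $j=\lceil k/\Delta\rceil$ for which these events are independent. Therefore
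\begin{equation}\label{bad}
P(\mbox{at least $k$ sites are bad})\le n^jn^{-3j}\le\min\{n^{-2},e^{-k/\Delta}\},\qquad k\ge1.
\end{equation}

Fix $z$ and write $\theta_s(x)=K^s(x,z)/\pi(z)$. For every $s$ this function has mean one under~$\pi$. In time $1/n$, the probability of exactly one ring, at a prescribed site and with a prescribed outcome, is at least $b/(en)$. So if $x$ and $x'$ differ at no more than $k$ sites, then $K^{k/n}(x',x)\ge[b/(en)]^k$, and
\begin{equation}\label{harnack}
\theta_s(x)\le(en/b)^k\,\theta_{s+k/n}(x').
\end{equation}

Run two trajectories forward through $m$ intervals with the same rings, one from $x$ and one from a sample of~$\pi$. Split according to the first interval with fewer than $k$ bad sites. At its end the trajectories differ at fewer than $k$ sites. The second trajectory has law $\pi$ at each fixed time, so by the Markov property and~\eqref{harnack}, each of the $m$ possibilities contributes at most $(en/b)^k$ to $\theta_{s+m\ell}(x)$. By~\eqref{bad}, the probability that there is no such interval is at most $e^{-km/\Delta}$. Thus
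\[
H(s+m\ell)\le m(en/b)^k+e^{-km/\Delta}H(s).
\]
Take $m=\lceil n^{\gamma/2}\rceil$ and $k=1+\lfloor\Delta m^{-1}\ln H(s)\rfloor$. For large $n$ we get
\[
\ln H(s+m\ell)\le C\ln n+n^{-\gamma/4}\ln H(s).
\]
After $\lceil4/\gamma\rceil$ applications starting from $s=0$, we have $H\le n^C$.

The two trajectories agree after an interval with no bad site, so also $H(s+\ell)\le1+n^{-2}H(s)$. A bounded number of applications of this gives $H\le2$. The total time used is $O(m\ell)=o(n^\gamma)$.
\end{proof}

\subsection{Local asymptotics}

We apply Proposition~\ref{ratio} on an auxiliary torus whose side is polynomial in~$t$. Let $B_t=[-t^2,t^2]^d\cap\ZZ^d$.

\begin{lemma}\label{key}
Let $t$ be large and $t\le t'\le2t$. On $\ZZ^d$ and on every torus with $L\ge t^3$, the following hold for every~$z$.

{\rm(a)} $P_z(v\in D_{t'})\le e^{-\lambda t'+2\sqrt t}$.

{\rm(b)} If $v$ and $w$ are more than $t^2$ apart, then $P_z(v,w\in D_{t'})\le e^{-2\lambda t'+5\sqrt t}$.

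{\rm(c)} For every family $\Ac$ of nonempty subsets of $B_t$,
\[
\big|e^{\lambda t'}P_z(D_{t'}\cap B_t\in\Ac)-e^{\lambda t}P_z(D_t\cap B_t\in\Ac)\big|\le Ce^{-ct}.
\]
\end{lemma}

\begin{proof}
Use Lemma~\ref{local} with $r=t^2/3$. The truncations at $v$ and $w$ in (b) are independent, so (b) follows from~(a). For (a) and (c), at a cost of $O(t^{2d}e^{-t^2})$, we may copy the relevant part of $z$ to the torus $\Lambda$ of side $\lceil t^3\rceil$ and work there. Put $s=\sqrt t$. By Proposition~\ref{ratio} and~\eqref{deep},
\begin{equation}\label{two}
P_z(E)\le2P(E)\qquad\mbox{for events $E$ determined deeper than $s$.}
\end{equation}
By~\eqref{torus}, Proposition~\ref{pure} applies to $q_\eta^\Lambda$ at all depths up to~$2t$.

If $D_{t'}\ne\emptyset$, then $F_{s,t'}$ is nonconstant. By~\eqref{two} this has $P_z$-probability at most $2|\Lambda|q^\Lambda(t'-s)$, which proves~(a).

For (c), apply Section~\ref{renewal} to the rings deeper than~$s$, with $g$ the identity map. Thus $\sigma$ is the least positive integer such that the entire map $F_{s,s+\sigma}$ depends on exactly one site. Write $E_{t'}=\{D_{t'}\cap B_t\in\Ac\}$. By \eqref{two}, Lemma~\ref{gap}, and~\eqref{union},
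\begin{equation}\label{late}
P_z(E_{t'},\,\sigma>t/2)\le C|\Lambda|^{k+1}e^{-ct}\,q^\Lambda(t/2)\,q^\Lambda(t'-s-t/2)\le Ce^{-\lambda t'-ct}.
\end{equation}

On $\{\sigma\le t/2\}$ there are a site $w$ and two configurations $y^+,y^-$ such that $F_{s,s+\sigma}(x)=y^\eta$ when $x_w=\eta$. Holding these fixed and averaging over $F_s$, define
\[
W_\eta=\frac1{\pi(z)}\,P\Big(F_s(y^\eta)=z,\ \ \{v\in B_t:F_s(y^+)_v\ne F_s(y^-)_v\}\in\Ac\Big).
\]
This does not depend on~$t'$, and $0\le W_\eta\le2$ by Proposition~\ref{ratio}.

If the $w$th coordinate of $F_{s+\sigma,t'}$ is constant, then $D_{t'}$ is empty. Otherwise $D_{t'}$ is the set where $F_s(y^+)$ and $F_s(y^-)$ differ. In either case $Z=F_s(y^\eta)$, where $\eta$ is the spin of $X_{s+\sigma}$ at~$w$. So~\eqref{identity} and the strong Markov property give
\[
P_z(E_{t'},\,\sigma\le t/2)=\EE\Big[\sum_\eta W_\eta\,q_\eta^\Lambda(t'-s-\sigma);\ \sigma\le t/2\Big].
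\]
Here $t'-s-\sigma\ge t/3$. By Proposition~\ref{pure}, $e^{\lambda t'}$ times this expression equals
\[
\EE\Big[e^{\lambda(s+\sigma)}\sum_\eta W_\eta\,\big(A_\eta+O(e^{-ct})\big);\ \sigma\le t/2\Big].
\]
Lemma~\ref{gap} gives $\EE[e^{\lambda\sigma};\,\sigma\le t/2]\le C|\Lambda|^k$. Since $e^{\lambda s}|\Lambda|^k=e^{o(t)}$, the error term contributes $O(e^{-ct})$. The main term does not involve~$t'$. With~\eqref{late} this proves~(c).
\end{proof}

The points of $D_t$ come in clumps, and we want to count each clump once. Call $v$ a {\em leader\/} at depth $t$ if $v\in D_t$ and $v+w\notin D_t$ for every lexicographically negative $w\in B_t$. Distinct leaders are more than $t^2$ apart. On $\ZZ^d$ put
\[
\varphi_t(z)=e^{\lambda t}P_z(\mbox{$0$ is a leader at depth $t$}),\qquad
\psi_t(z)=e^{\lambda t}P_z(0\in D_t).
\]
These are continuous in the product topology, by Lemma~\ref{local}. For $t\le t'\le2t$, Lemma~\ref{key}(c) gives
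\[
|\varphi_{t'}-\varphi_t|+|\psi_{t'}-\psi_t|\le Ce^{-ct},
\]
where part~(b) accounts for the change from $B_t$ to~$B_{t'}$. Summing along $t,2t,4t,\dots$ shows that $\varphi_t$ and $\psi_t$ converge uniformly, with error $O(e^{-ct})$, to continuous functions $\varphi,\psi\ge0$.

For a configuration $z$ on a torus, let $\tau_vz$ be its periodic extension with $v$ moved to the origin, and define
\[
\Phi(z)=\frac1n\sum_{v\in\Lambda}\varphi(\tau_vz).
\]
By Lemma~\ref{local}, for large $t$ and $L\ge t^3$,
\begin{equation}\label{mean}
\EE_z[\mbox{number of leaders at depth $t$}]=ne^{-\lambda t}\,[\Phi(z)+O(e^{-ct})].
\end{equation}

\section{The running time from every initial state}\label{law}

\begin{theorem}\label{main}
Consider a two-state, finite-range, translation-invariant system satisfying~\eqref{A}, for example the ferromagnetic Ising model with $\beta<\beta_c$ or $h\ne0$. For all large $L$ and all $z$ we have $c\le\Phi(z)\le C$ and
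\begin{equation}\label{gumbel}
\sup_{t\ge0}\big|P_z(T\le t)-\exp\{-n\Phi(z)e^{-\lambda t}\}\big|\le Cn^{-c}.
\end{equation}
Uniformly in $z$, the expected number of Markov chain steps taken by FMMR is
\begin{equation}\label{steps}
\frac n\lambda\,\big[\ln n+\ln\Phi(z)+\gamma_{\rm E}+o(1)\big],
\end{equation}
where $\gamma_{\rm E}$ is Euler's constant.
\end{theorem}

\begin{proof}
{\em Bounds on $\Phi$.\/} The upper bound holds because $\varphi$ is bounded. For the lower bound we first show that $\inf\psi>0$. By~\eqref{identity},
\[
\sum_{z:\,z_0=\eta}\pi(z)P_z(0\in D_t)=q^\Lambda_\eta(t).
\]
Take $t$ large and $L=\lceil t^3\rceil$. Since $A_\eta>0$, the function $\psi$ is positive at some configuration with spin $\eta$ at the origin. By continuity it is bounded below by a positive constant on a cylinder set $V_\eta\subset\{x:x_0=\eta\}$.

From any $z$, with probability at least $c$, the origin does not ring by depth one and $X_1\in V_{z_0}$. Indeed, it is enough that each other site in the base of the cylinder rings and is last resampled to the required value. By the Markov property, $P_z(0\in D_{t+1})\ge c\inf_{x\in V_{z_0}}P_x(0\in D_t)$. Hence $\inf\psi>0$.

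Call $v$ {\em irregular\/} if $D_t$ contains two points that are within distance $2t^2$ of $v$ and more than $t^2$ apart. By Lemma~\ref{key}(b),
\begin{equation}\label{irr}
P_z(\mbox{$v$ is irregular})\le Ct^{4d}e^{-2\lambda t+5\sqrt t}.
\end{equation}
Suppose $v\in D_t$ is not irregular. Then the lexicographically first point of $D_t$ within distance $2t^2$ of $v$ lies in $v+B_t$ and is a leader. Averaging over $v$ and using~\eqref{mean} gives
\[
|B_t|\,[\Phi(z)+Ce^{-ct}]\ge\inf\psi-Ce^{-ct}.
\]
One fixed large value of $t$ now shows that $\Phi(z)\ge c$.

{\em Poisson approximation.\/} Fix a small $\varepsilon>0$ and suppose $|\lambda t-\ln n|\le\varepsilon\ln n$. Replace every coordinate of $F_t$ by its $(t^2/3)$-truncation. The probability that this changes anything is at most~$ne^{-t^2}$. Let $Y_v$ indicate that $v$ is then a leader. It is independent of the family of all $Y_w$ with $w$ farther than $4t^2$ from~$v$. The Chen--Stein bound~\cite[Theorem~1]{AGG} gives
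\[
\Big|P_z\Big(\sum_vY_v=0\Big)-e^{-\sum_v\EE_zY_v}\Big|
\le\sum_{|v-w|\le4t^2}\EE_zY_v\,\EE_zY_w+\sum_{0<|v-w|\le4t^2}\EE_z[Y_vY_w].
\]
Distinct leaders are more than $t^2$ apart. So by Lemma~\ref{key}(a) and (b), the right side is at most $Cnt^{2d}e^{-2\lambda t+5\sqrt t}=O(n^{-1/2})$.

If $D_t$ is nonempty and has no leader, then some site is irregular. By~\eqref{irr} this has probability $O(n^{-1/2})$. The error in~\eqref{mean} is $O(n^\varepsilon e^{-ct})$, which is $O(n^{-c})$ for small~$\varepsilon$. This proves the estimate in~\eqref{gumbel} on the stated range of~$t$. At the two ends of that range, $\exp\{-n\Phi(z)e^{-\lambda t}\}$ is within $O(n^{-\varepsilon})$ of $0$ and of~$1$, respectively. Monotonicity in $t$ covers the remaining values.

{\em The mean.\/} With $c$ as in~\eqref{gumbel}, integrate that estimate over $t\le n^{c/2}$. For larger~$t$, Proposition~\ref{ratio}, \eqref{deep}, and~\eqref{bad} give
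\[
P_z(T>t)\le2P(T>t/2)\le2n^{-2\lfloor t/(2\ln^2n)\rfloor},
\]
and the integral of this over $t>n^{c/2}$ is $o(1)$. The standard Gumbel law has mean~$\gamma_{\rm E}$. Finally, under $P_z$ the rings arrive at total rate $n$ and $T$ is a stopping time, so the expected number of steps is $n\EE_zT$.
\end{proof}

\begin{remark}
The number of steps differs from $nT$ by a quantity with mean square $n\EE_zT=o(n^2)$. So the Gumbel limit also holds for the number of steps, uniformly in~$z$. Restarting does not help to first order: by~\eqref{gumbel}, a run cut off at time $(1-\varepsilon)\lambda^{-1}\ln n$ succeeds with probability $O(n^{-c})$ from every state.
\end{remark}

The separation from $z$ is ${\rm sep}_z(t)=1-\min_xK^t(z,x)/\pi(x)$.

\begin{corollary}\label{sep}
Suppose that the system in Theorem~\ref{main} is attractive, and put $t_y=\lambda^{-1}(\ln n+y)$. Then $\varphi(+)=\varphi(-)>0$, and for every real~$y$,
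\[
\lim_{L\to\infty}{\rm sep}_\pm(t_y)=1-\exp\{-\varphi(+)e^{-y}\},\qquad
\limsup_{L\to\infty}\max_z{\rm sep}_z(t_y)\le1-\exp\{-Ce^{-y}\}.
\]
In particular, the worst-case separation has a cutoff at $\lambda^{-1}\ln n$ with a bounded window.
\end{corollary}

\begin{proof}
By reversibility and~\eqref{identity},
\[
\frac{K^t(z,x)}{\pi(x)}=\frac{K^t(x,z)}{\pi(z)}\ge\frac{P(F_t\equiv z)}{\pi(z)}=P_z(T\le t).
\]
When $z$ and $x$ are opposite extremal states, monotonicity gives equality, as in~\cite{Fill}. The left side is symmetric in $z$ and~$x$, so $T$ has the same law from $+$ and from~$-$. Now apply~\eqref{gumbel}.
\end{proof}

\begin{remark}
In the attractive case, $\lambda$ is the limit of the spectral gaps $\lambda_L$ of the tori. To see this, take $t=L^{1/3}$. Coupling gives $e^{-\lambda_Lt}\le P(T>t)\le nq^\Lambda(t)$. By Proposition~\ref{ratio}, the densities at time $\sqrt t$ from $+$ and $-$ are within distance one of the constant $1$ in $L^2(\pi)$, so $q^\Lambda(t)\le e^{-\lambda_L(t-\sqrt t)}$. Proposition~\ref{pure} and~\eqref{torus} then give $\lambda_L\to\lambda$. The total variation cutoff of~\cite{LS1} is thus at $(2\lambda)^{-1}\ln n$.
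\end{remark}

\begin{corollary}\label{cftp}
In the setting of Theorem~\ref{main}, let $\bar\varphi=\EE\varphi(Z)$, computed on~$\ZZ^d$. Then the running time of CFTP satisfies \eqref{gumbel}, with error $o(1)$, and~\eqref{steps}, both with $\bar\varphi$ in place of~$\Phi(z)$. Moreover, for each $\varepsilon>0$,
\[
\sup_{t:\,P(T\le t)\ge\varepsilon}\big\|\Lc(Z\,|\,T\le t)-\pi\big\|_{\rm TV}\to0\qquad\mbox{as $L\to\infty$.}
\]
\end{corollary}

\begin{proof}
The function $\varphi$ is a uniform limit of functions of finitely many spins. By~\eqref{A} and Lemma~\ref{local}, each $Z_v$ agrees with a function of the rings within a bounded distance, outside an event of arbitrarily small probability. Chebyshev's inequality then gives $\Phi(Z)\to\bar\varphi$ in probability. Averaging Theorem~\ref{main} over $\pi$ proves the first assertion. By~\eqref{identity}, the total variation distance equals
\[
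\frac1{2P(T\le t)}\sum_z\pi(z)\,\big|P_z(T\le t)-P(T\le t)\big|,
\]
and the sum tends to zero uniformly in~$t$.
\end{proof}

\section{Speedup results for the Ising model}\label{speedup}

It remains to see whether $\Phi$ really varies, and where it is smallest. For a configuration $z$ put
\[
a_v=z_v\sum_{u\sim v}z_u,
\]
the number of neighbors agreeing with $v$ minus the number disagreeing. We write $\Ot(\beta^j)$ for a quantity bounded in absolute value by $C\beta^j\ln^C(1/\beta)$, where $C$ depends only on~$d$.

\begin{theorem}\label{best}
Consider the Ising model with $h=0$, with $\beta>0$ sufficiently small and $L\ge C\ln^3(1/\beta)$. Then $\lambda=1-O(\beta)$ and $\Phi(+)=1+\Ot(\beta)$. Uniformly in $z$ and~$L$,
\begin{equation}\label{expand}
\Phi(z)-\Phi(+)=\frac{\beta^2}{2n}\sum_{v\in\Lambda}(a_v-2d)(a_v+1)+\Ot(\beta^3).
\end{equation}
\end{theorem}

\begin{proof}
An update depends on the neighboring spins only if its mark falls in an interval of length $\tanh(2d\beta)\le2d\beta$. Counting paths that follow ring-free segments and step to a neighbor at such rings gives $q(t)\le e^{-(1-4d^2\beta)t}$. Hence $\lambda=1-O(\beta)$, and the constants in~\eqref{mean} are uniform for small~$\beta$. Take $t=C\ln(1/\beta)$, with $C$ so large that $e^{-t}$ and the term $O(e^{-ct})$ in~\eqref{mean} are at most~$\beta^3$. We assume $L\ge t^3$ and work under~$P_z$.

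{\em Arrows.\/} The rings cut the depth interval $[0,t]$ at each site into {\em epochs\/}, on each of which $X$ has a constant spin. An epoch is {\em initial\/} if it reaches depth~$t$ and {\em final\/} if it reaches depth~$0$. Each ring has an output, the epoch on its shallower side, and $2d$ inputs, the epochs at the neighboring sites at its depth. Call an epoch {\em open\/} if the forward trajectories from $+$ and $-$ at depth $t$ disagree on it. Initial epochs are open, and $D_t$ is the set of sites whose final epoch is open.

Consider a ring at which $X$ has output spin $\eta$ and input sum~$S$. Suppose that $k$ of its open inputs have spin~$\eta$. Put $p(y)=(1+\tanh\beta y)/2$. The imputed mark, reflected if $\eta=-$, is uniform on $[0,p(\eta S)]$. The output is open exactly when this variable exceeds $p(\eta S-2k)$. Assign the $k$ intervals
\[
[\,p(\eta S-2i),\,p(\eta S-2i+2)\,],\qquad1\le i\le k,
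\]
to those $k$ inputs in a fixed order. If the variable falls in one of them, draw an {\em arrow\/} from the corresponding input to the output.

Every open epoch that is not initial then has exactly one incoming arrow. Given the clocks, $X$, and the deeper marks, an open input with spin $\eta$ sends an arrow with probability
\begin{equation}\label{arrow}
2\beta(1-\beta\eta S)+O(\beta^3)\le3\beta,
\end{equation}
and an input with spin $-\eta$ sends none.

A path of $j$ arrows from an initial epoch to a final one consists of ring-free segments of total length~$t$, joined by $j$ rings. Integrating over the positions of those rings shows that the expected number of such paths from a given site is at most
\begin{equation}\label{paths}
e^{-t}(6d\beta t)^j/j!.
\end{equation}

{\em From leaders to routes.\/} A {\em route\/} is such a path stopped at its first final epoch. Let $I_w$ indicate that a route starts from the initial epoch at~$w$. Each point of $D_t$ descends from exactly one $w$ with $I_w=1$.

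Paths from different initial epochs occupy disjoint epochs, so the bounds~\eqref{paths} multiply and $\EE_z[I_wI_{w'}]\le Ce^{-2t}$ for $w\ne w'$. The expected number of paths from a given site that travel distance $t^2/2$ is at most~$e^{-t^2}$. Suppose that $I_w=1$, that no such long path starts or ends within distance $3t^2$ of~$w$, and that no other $w'$ within that distance has $I_{w'}=1$. Then exactly one leader descends from~$w$. In every case, at most one leader descends from $w$ along a path that is not long. So the expected number of leaders is $\sum_w\EE_zI_w+O(nt^Ce^{-2t})$, and~\eqref{mean} gives
\begin{equation}\label{routes}
\Phi(z)=\frac{e^{\lambda t}}n\sum_w\EE_zI_w+\Ot(\beta^3).
\end{equation}

Let $\nu_j$ be the number of routes from $w$ with $j$ arrows, so that $\nu_1\le2d$. The identity $I_w=\nu_0+\nu_1+\nu_2-\binom{\nu_1}2$ holds unless the routes from $w$ contain three or more arrows altogether. Its error is at most a constant times
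\[
\sum_{j\ge3}\nu_j+\binom{\nu_2}2+\nu_1\nu_2+\binom{\nu_1}3.
\]
Each object counted here has at least three distinct arrows. Bound one of its routes by~\eqref{paths}, and each further arrow by a factor $C\beta t$. This gives
\begin{equation}\label{incl}
\EE_zI_w=\EE_z\Big[\nu_0+\nu_1+\nu_2-\binom{\nu_1}2\Big]+e^{-t}\,\Ot(\beta^3).
\end{equation}

{\em The four terms.\/} Condition on the clocks, whose law does not depend on~$z$. The final epoch at $u$ has spin~$z_u$. The spin of any other epoch is drawn at the ring at its shallower end, with mean $\tanh\beta S$, where $S$ is the input sum of that ring. So any bounded number of nonfinal spins are within $O(\beta)$, in total variation, of independent fair signs. The expected number of the short routes, and pairs of routes, that the clocks make possible is $O(t^Ce^{-t})$. An error $O(\beta^3)$ for each is therefore absorbed in~\eqref{incl}.

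The term $\nu_0$ does not depend on~$z$. A possible route with two arrows needs two nonfinal spins to match a final one. By~\eqref{arrow} it is present with probability $\frac14(2\beta)^2+O(\beta^3)$, and again the main term is free of~$z$.

Let $r$ be the depth of the deepest ring at $w$ in $[0,t]$. A one-arrow route from $w$ to a neighbor $u$ is possible exactly when $r$ exists and the shallowest ring at $u$ has depth $s\in(r,t)$. The pair $(r,s)$ has density $e^{-t}e^{r-s}$. Let $\xi$ be the spin of the initial epoch at~$w$, and let $S_w$ and $S_u$ be the input sums at the two rings. Then $\xi=z_u$ has probability $\frac12(1+\beta z_u\EE_zS_w)+O(\beta^3)$, and on that event~\eqref{arrow} applies with $\eta=z_u$ and $S=S_u$. The summand $z_u$ of $S_w$ and the summand $\xi$ of $S_u$ make canceling contributions. The route is therefore present with probability
\begin{align*}
\beta&+\beta^2\sum_{u'\sim w,\ u'\ne u}z_uz_{u'}\,\one\{\mbox{no ring at $u'$ by depth $r$}\}\\
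&-\beta^2\sum_{u''\sim u,\ u''\ne w}z_uz_{u''}\,\one\{\mbox{no ring at $u''$ by depth $s$}\}+O(\beta^3).
\end{align*}
Two possible one-arrow routes, to distinct neighbors $u$ and $u'$, are both present with probability $\beta^2(1+z_uz_{u'})+O(\beta^3)$.

Now average over the clocks. After removing the factor $e^{-t}$, the weights of these three kinds of spin products are
\[
\iint_{0<r<s<t}e^{r-s}e^{-r}\,dr\,ds,\qquad
\iint_{0<r<s<t}e^{r-s}e^{-s}\,dr\,ds,\qquad
\int_0^te^r(e^{-r}-e^{-t})^2\,dr.
\]
Up to $O(te^{-t})$ they equal $1$, $\frac12$, and~$1$.

The sum of $z_uz_{u'}$ over unordered pairs of distinct neighbors of $w$ is $\frac12(a_w^2-2d)$. It is counted twice in $\nu_1$ and subtracted once in~$\binom{\nu_1}2$. When we sum over~$w$, each ordered pair of neighbors $(u,u'')$ occurs $2d-1$ times. Hence
\[
\frac{e^t}n\sum_w\EE_zI_w=\kappa+\frac{\beta^2}{2n}\sum_v\big[a_v^2-2d-(2d-1)a_v\big]+\Ot(\beta^3),
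\]
where $\kappa=1+\Ot(\beta)$ does not depend on~$z$. The bracket equals $(a_v-2d)(a_v+1)$ and vanishes for $z=+$. Multiply by $e^{(\lambda-1)t}=1+\Ot(\beta)$ and use~\eqref{routes}.
\end{proof}

Since $a_v$ is even, the summand in~\eqref{expand} is smallest when $a_v$ is the even one of $d-1$ and~$d$. This means that $v$ disagrees with exactly $\lceil d/2\rceil$ neighbors, and the summand is then $-d(d+1)$. If $4$ divides~$L$, the state
\[
z^*_v=\prod_{i=1}^{\lceil d/2\rceil}(-1)^{\lfloor v_i/2\rfloor}
\]
attains this minimum at every site. For $d=2$ it consists of stripes of width two. The summand is largest when $a_v=-2d$, as in the checkerboard. Its mean under $\pi$ is $O(\beta)$, because its mean for independent fair spins is zero.

Combining these facts with \eqref{steps} and Corollary~\ref{cftp} gives Table~1. We let $L\to\infty$ through multiples of four and then let $\beta\to0$. Each entry is accurate to within $\Ot(\beta^3)$.

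\begin{center}
{\small Table 1. Mean number of steps per site, less that of FMMR started at $+$\\
(Ising model, $h=0$, small $\beta$).}\\[1ex]
\begin{tabular}{||l|c|c||}\hline
Algorithm and initial state & General $d$ & $d=2$\\ \hline
FMMR from $z^*$ (best to this order) & $-\frac12d(d+1)\beta^2$ & $-3\beta^2$\\
FMMR from $+$ or $-$ & $0$ & $0$\\
CFTP & $0$ & $0$\\
FMMR from the checkerboard (worst to this order) & $2d(2d-1)\beta^2$ & $12\beta^2$\\ \hline
\end{tabular}
\end{center}

Thus for every sufficiently small $\beta>0$, a good initial state saves order $n$ steps over both CFTP and the extremal start. By Theorem~\ref{main}, no initial state saves more than order $n$ at any fixed point off the transition line.

\end{document}
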